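\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mean}{\mathtt{Mean}}
\newcommand{\slin}{\sigma_{\mathrm{lin}}}
\newcommand{\smat}{\sigma_{\mathrm{mat}}}
\newcommand{\sper}{\sigma_{\mathrm{per}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Private Halfspace Learning with More Malicious Noise via Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
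Bun, Carmosino, and Sorrell gave an efficient, differentially private learner for $\tau$-margin halfspaces that reaches error $\alpha$ under random label noise of rate $O(\alpha\tau)$. We give one that tolerates rate $\alpha\tau\cdot(\log(1/\tau))^{\Omega(\log\log(1/\tau))}$, even when an adversary reads the whole sample and then rewrites both points and labels. Its sample complexity is $\tilde O(1/(\epsilon\alpha\tau^{2+o(1)}))$ in every dimension. At this noise rate the learner is improper.

The learner boosts linear hypotheses until they stall. It then builds matrix-valued features from a few noisy moments, in which a low-degree polynomial suppresses the harmful corruptions. We also show that such features generalize when the corruptions depend on the sample.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Margins, Noise-Tolerance, and Differential Privacy}

Suppose that examples lie in the unit ball of $\R^d$ and that some unit vector $u$ satisfies $y(u\cdot x)\ge\tau$ on every clean example $(x,y)$. A corrupted example may have $y(u\cdot x)=-1$, so it can cancel $1/\tau$ clean ones in an average. This is why learners built from averages reach error $\alpha$ only up to noise rate about $\alpha\tau$. Servedio \cite{Ser} attained that rate for malicious noise \cite{Val} by smooth boosting.

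Long and Servedio \cite{LS} raised the rate to $\Theta(\alpha\tau\sqrt{\log(1/\tau)})$. This is the best published polynomial-time bound for malicious noise that we know of, and their algorithm is not private. For adversarial labels, the algorithms of \cite{BiS,DKM} gain a factor $K$ over $\alpha\tau$ in time exponential in a power of $K$. Daniely, Linial, and Shalev-Shwartz \cite{DLS} showed that efficient kernel learners with a feature map fixed in advance gain at most a polylogarithmic factor.

Under $(\epsilon,\delta)$-differential privacy \cite{DMNS}, Nguyen, Ullman, and Zakynthinou \cite{NUZ} learned noiseless margin halfspaces from $\tilde O(1/(\epsilon\alpha\tau^2))$ examples. Bun, Carmosino, and Sorrell \cite{BCS} used private boosting to tolerate random label noise of rate $O(\alpha\tau)$. The formal version of their theorem takes $\tilde O(1/(\epsilon\alpha\tau^2)+1/(\alpha^2\tau^2))$ examples. Bassily, Mohri, and Suresh \cite{BMS} gave private margin bounds for non-separable data. Wang, Zhu, and Wang \cite{WZW} efficiently obtained error $\tilde O(1/(\epsilon\tau^2n)+\eta/\tau)$ on an i.i.d.\ sample with an $\eta$ fraction of outliers. None of these efficient private learners is shown to go past rate $O(\alpha\tau)$.

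\subsection{Our Contributions}

\paragraph{Private Learning with More Noise.}
We improve both the noise rate and the noise model of \cite{BCS}. We work with \emph{nasty} noise \cite{BEK}, where the adversary sees the sample and replaces any $\eta$ fraction of it. This covers malicious noise and random label noise.

\begin{theorem}[Informal, Private Halfspaces under Nasty Noise]\label{thm:informal}
There is a constant $c>0$ such that, for all sufficiently small $\tau$, a polynomial-time $(\epsilon,\delta)$-DP algorithm learns $\tau$-margin halfspaces to error $\alpha$ under nasty noise of rate
\[
\eta=\alpha\tau\cdot\big(\ln(1/\tau)\big)^{c\ln\ln(1/\tau)},
\qquad\text{given}\qquad
n=\tilde O\bigg(\frac{e^{\sqrt{\ln(1/\tau)}}}{\epsilon\alpha\tau^2}\bigg)
\]
examples.
\end{theorem}

The gain over $\alpha\tau$ exceeds every power of $\log(1/\tau)$. The exponent $2+o(1)$ of $1/\tau$ is optimal, since $\lfloor1/\tau^2\rfloor$ orthonormal vectors can be labeled arbitrarily with margin $\tau$.

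Theorem~\ref{thm:main} gives the full trade-off: a gain of $K$ in noise costs a factor $\exp(\exp(O(\sqrt{\ln K})))$ in samples. At rate $\alpha\tau/256$ a simplified version outputs a halfspace from $\tilde O(1/(\epsilon\alpha\tau^2))$ examples, still under nasty noise. At the higher rates the output is not a halfspace. Our gain is also smaller than any power of $1/\tau$, and we leave a polynomial gain open.

\paragraph{Private Features that Isolate Corruptions.}
When linear weak learning stalls, $|u\cdot x|$ is small on most examples. The corruptions that matter have large $|u\cdot x|$, so they resemble each other, and after whitening they resemble little else. We would like to multiply $u\cdot x$ by a nonnegative polynomial in this resemblance that nearly vanishes on them. However, resemblance varies over a range of $\mathrm{poly}(K)$, and the direct polynomial has degree $\mathrm{poly}(K)$.

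We shrink the range to $K^{O(1/L)}$ with $2L$ rounds of \emph{spreading}. Each point carries a matrix, and in each round it absorbs the matrices of the points it resembles. A round needs only two noisy moment tensors, so no training example appears in the hypothesis.

\paragraph{Generalization against a Global Adversary.}
The privacy-based generalization argument of \cite{BCS} does not cover an adversary who sees the whole sample, as they point out. Counting parameters does not work for us either, because our tensors have far more than $n$ entries. We instead compare each noisy tensor with one computed from a few clean examples (Theorem~\ref{thm:gen}).

\paragraph{Ideas from Earlier Work.}
The lazy re-weighting rule, its stability, and the noisy linear weak learner are from \cite{BCS}, building on \cite{Ser,BHK}. Random projection was used for this problem in \cite{NUZ}. That harmful outliers show up in second moments is used in \cite{KLS,DKM}, and polynomial features for noisy halfspaces appear in \cite{SSS,BiS}. We also use private whitening \cite{KLSU}, the noisy batch Perceptron \cite{BDMN}, recursive sketching of tensor powers \cite{AKK}, and the pigeonhole step of ball growing \cite{Awe}. Theorem~\ref{thm:gen} combines Maurey's sampling argument \cite{Pis}, sample compression \cite{LW}, and a change of measure in the style of \cite{DFH}.

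\section{Preliminaries}

\subsection{Distributions \& Matrices}

A distribution $\mu$ on $[n]$ is \emph{$\kappa$-smooth} if $\mu(i)\le1/(\kappa n)$ for all $i$. Once a sample and $\mu$ are fixed, we identify examples with their indices and write $\E F=\sum_i\mu(i)F(x_i,y_i)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB=\tr(A^\top B)$. Positive semidefinite (PSD) matrices have nonnegative inner products. Inversion reverses the order $\preceq$ on positive definite matrices. Hence, for $\theta>0$, the map $A\mapsto A(A+\theta I)^{-1}=I-\theta(A+\theta I)^{-1}$ preserves $\preceq$ on PSD matrices.

We set $\sgn(0)=1$. Running times count real arithmetic, Gaussian sampling, and standard matrix decompositions.

\subsection{Learning}

A distribution $D$ on labeled points of the unit ball has \emph{margin} $\tau$ if some unit vector $u^*$ satisfies $y(u^*\cdot x)\ge\tau$ almost surely.

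\begin{definition}[Learning with Nasty Noise]
A clean sample $S\sim D^n$ is drawn. An adversary who knows $D$ and $S$, but not the learner's coins, replaces at most $\eta n$ examples with arbitrary labeled points of the unit ball. An \emph{$(\alpha,\beta)$-learner at rate $\eta$} receives the result and, with probability at least $1-\beta$, outputs $h$ with $\Pr_D[h(x)\ne y]\le\alpha$.
\end{definition}

The next lemma is Vapnik's relative deviation inequality with deviation $\sqrt\alpha/2$.

\begin{lemma}[Relative Deviations, \cite{AST}]\label{lem:vc}
Suppose a class induces at most $M$ labelings on any $2n$ points. The probability that some member has error above $\alpha$ on $D$, yet at most $\alpha n/2$ mistakes on $n$ i.i.d.\ examples, is at most $4Me^{-\alpha n/16}$.
\end{lemma}

\subsection{Privacy}

Two samples are neighbors if they differ in one example. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP if, for every $a>1$, the order-$a$ R\'enyi divergence between these output distributions is at most $\rho a$.

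\begin{lemma}[Gaussian Composition, \cite{BS,FZ}]\label{lem:comp}
Suppose an algorithm accesses its sample only by releasing statistics with Euclidean sensitivity at most $\Delta$, plus noise $\cN(0,\sigma_t^2I)$. The statistics and the scales $\sigma_t$ may depend on earlier releases. If $\sum_t\Delta^2/(2\sigma_t^2)\le\rho$ in every execution, then the algorithm is $\rho$-zCDP. It is therefore $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta>0$.
\end{lemma}

\subsection{Gaussian Matrices}

Fix $\Lambda=10\sqrt{\ln(n/\beta)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^2e^{-\Lambda^2/8})$. Throughout, $n$ exceeds a large constant and every round count that we define. Our final sample bound guarantees this.

\begin{lemma}[Gaussian Operator Norm, {\cite[Propositions 10.1 and 10.3]{HMT}}]\label{lem:op}
Let $A$ be fixed and let $G$ be a standard Gaussian matrix with $k$ columns. Then $\|AG\|\le\|A\|_F+2\sqrt k\|A\|$ except with probability $e^{-k/2}$. For $A=I_k$ the bound is $3\sqrt k$.
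\end{lemma}

A \emph{sketch} into $\R^k$ is a map $J(a)=Ga/\max(2,\|Ga\|)$, where $G$ has i.i.d.\ $\cN(0,1/k)$ entries. Its values always lie in the unit ball.

\begin{lemma}[Johnson--Lindenstrauss]\label{lem:jl}
Fix $a_1,\dots,a_n,b$ in the unit ball, $\xi\in(0,1)$, and $k\ge\Lambda^2/\xi^2$. Except with probability $6(n+1)e^{-\Lambda^2/8}$, we have $|4\ip{J(a_i)}{J(b)}-\ip{a_i}b|\le\xi$ for all $i$.
\end{lemma}

\begin{proof}
By the chi-squared tail bound, $G$ preserves a given squared norm within a factor $1\pm\xi$ except with probability $2e^{-k\xi^2/8}$. Applied to $a_i$ and $b$, this makes every denominator equal to $2$. Applied to $a_i\pm b$, it gives the claim by polarization.
\end{proof}

\section{Abstract Boosting with a Backup Learner}

Our booster has two weak learners. The linear one is cheap and makes little progress per round. The \emph{backup} is expensive and makes constant progress, so it is needed only $O(\log(1/\kappa))$ times. In this section the examples lie in the unit ball of $\R^k$, and $\gamma,\kappa\in(0,1/2)$.

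\subsection{Boosting Schema}

For a real-valued function $H$, define the smooth distribution
\[
\mu_H(i)=\min\Big\{\frac1{\kappa n},\ c_H\,e^{-y_iH(x_i)}\Big\},
\]
where $c_H>0$ makes the weights sum to one. If $F$ maps examples into the unit ball of a Euclidean space, let $\Mean(F,\sigma)=\E F+\cN(0,\sigma^2I)$, where $\E$ uses the current distribution. Matrices and tensors are viewed as vectors of their entries for this purpose.

\begin{algorithm}[ht]
\caption{\texttt{Boost}$(S)$, with $\slin=\gamma/(16\Lambda)$}
\begin{algorithmic}
\STATE $H\gets0$; \ $\mathit{progress}\gets0$
\WHILE{$\mathit{progress}\le\ln(1/\kappa)$}
\STATE $\mu\gets\mu_H$; \ $b\gets\|\E[yx]\|+\cN(0,\slin^2)$
\IF{$b\ge\gamma/4$}
\STATE $\hat g\gets\Mean(yx,\slin)$; \ $H(x)\gets H(x)+\gamma(\hat g\cdot x)/(24b)$; \ add $\gamma^2/512$ to $\mathit{progress}$
\ELSE
\STATE $h\gets\mathtt{Backup}(S,\mu)$; \ $H\gets H+h/2$; \ add $1/8$ to $\mathit{progress}$
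\ENDIF
\ENDWHILE
\RETURN $\sgn H$
\end{algorithmic}
\end{algorithm}

Every execution has at most $T_1=\lfloor512\ln(1/\kappa)/\gamma^2\rfloor+1$ linear rounds and at most $T_2=\lfloor8\ln(1/\kappa)\rfloor+1$ backup rounds.

\subsection{Ensuring Privacy and Low Training Error}

\begin{lemma}[Stable Weights; cf.\ \cite{BCS}]\label{lem:sens}
For fixed $H$ and fixed $F$ with values in a unit ball, the mean of $F$ under $\mu_H$ has sensitivity at most $2/(\kappa n)$. So does its norm.
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ come from samples that differ at index $i$. Each other weight is the same nondecreasing function of the normalizing constant in both samples. These weights therefore all move in one direction, and $\sum_{j\ne i}|\mu(j)-\mu'(j)|=|\mu(i)-\mu'(i)|$. The means differ by at most $|\mu(i)-\mu'(i)|+\mu(i)+\mu'(i)\le2/(\kappa n)$.
\end{proof}

The round bound is a potential argument, given in Appendix~\ref{app:boost}.

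\begin{theorem}[Boosting with a Backup]\label{thm:boost}
W.o.p.\ both of the following hold.
\begin{description}
\item[Stalling:] \texttt{Backup} is called only when $\|\E[yx]\|<\gamma/2$.
\item[Training Error:] If every call returns a $\pm1$-valued $h$ with $\mu(h(x)\ne y)\le1/4$, then $\sgn H$ makes fewer than $\kappa n$ mistakes on $S$.
\end{description}
\end{theorem}

\subsection{Template: Noisy Means $\implies$ Generalization under Nasty Noise}

Let $S=((x_i,y_i))_{i\le n}\sim D^n$, and let the corrupted points $\tilde x_i$ be functions of $S$. Consider releases
\[
R_t=\sum_i\mu_t(i)F_t(\tilde x_i)+\cN(0,\sigma^2I),\qquad t=1,\dots,N.
\]
The map $F_t$ takes values in a Euclidean unit ball and depends only on $R_{<t}$. The distribution $\mu_t$ may be any function of $(S,R_{<t})$ that puts weight at most $\eta_0$ on corrupted indices. Let $\mathcal H_R$ be a class, determined by $R=(R_1,\dots,R_N)$, that induces at most $(2n+1)^V$ labelings on any $2n$ points.

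\begin{theorem}[Abstract Generalization]\label{thm:gen}
Let $s=\lceil\eta_0^{-2}\rceil$ and suppose
\[
\alpha n\ge32\big(9N\eta_0^2/\sigma^2+sN\ln n+V\ln(2n+1)+2\ln(4/\beta)\big).
\]
With probability at least $1-\beta$, every $h\in\mathcal H_R$ with at most $\alpha n/4$ mistakes on $S$ has error at most $\alpha$ on $D$.
\end{theorem}

\begin{proof}
Restoring the clean points moves the mean of $R_t$ by at most $2\eta_0$. An average of $F_t(x_i)$ over $s$ independent draws $i\sim\mu_t$ has expected squared distance at most $1/s$ from the restored mean. So some tuple $I_t\in[n]^s$, a function of $(S,R_{<t})$, has clean average within $3\eta_0$ of the mean of $R_t$. Write $I(S,R)=(I_1,\dots,I_N)$.

Let $p_S$ be the density of $R$ given $S$. For a \emph{fixed} $I\in[n]^{sN}$, let $q_{S,I}$ be the density of the process whose $t$th mean is the clean average of $F_t$ over $I_t$.

The ratio $p_S(R)/q_{S,I(S,R)}(R)$ is a product of $N$ Gaussian likelihood ratios. Under $p_S$, a factor whose two means differ by $v$ has conditional expectation $e^{\|v\|^2/\sigma^2}$. The product thus has expectation at most $e^B$, where $B=9N\eta_0^2/\sigma^2$. It exceeds $2e^B/\beta$ with probability at most $\beta/2$. Writing $\mathsf{Bad}$ for the failure of the conclusion, we obtain
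\[
\Pr[\mathsf{Bad}]\le\frac\beta2+\frac{2e^B}\beta\sum_{I\in[n]^{sN}}\ \Pr_{S\sim D^n,\ R\sim q_{S,I}}[\mathsf{Bad}].
\]
Under $q_{S,I}$, the examples outside $I$ are i.i.d.\ and independent of $R$. There are at least $n-sN\ge n/2$ of them, and a hypothesis witnessing $\mathsf{Bad}$ errs on at most an $\alpha/2$ fraction of them. By Lemma~\ref{lem:vc}, each summand is at most $4(2n+1)^Ve^{-\alpha n/32}$. The assumption on $n$ makes the total at most $\beta$.
\end{proof}

\section{Concrete Features via Spreading}

Fix $K\ge1000$, the factor we aim to gain in noise rate. It determines the following parameters:
\begin{gather*}
L=\lceil\sqrt{\ln K}\rceil,\qquad r=K^{14/L},\qquad m=2\lceil8L^2r\ln K\rceil,\\
Q_0=K^{14m+14},\qquad Q_{j+1}=Q_j^{40},\qquad\theta_j=Q_j^{-8},\qquad Q=Q_{2L},\qquad U=(4Q^2)^m.
\end{gather*}
Here $m$ will be the degree of our polynomial and $U$ the loss in margin. Both $m$ and $40^{2L}$ are $e^{O(\sqrt{\ln K})}$, so
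\begin{equation}\label{eq:U}
\ln U=m\big(\ln4+2\cdot40^{2L}(14m+14)\ln K\big)=e^{O(\sqrt{\ln K})}.
\end{equation}
Throughout this section, fix a sample in the unit ball of $\R^k$, with $k=\lceil\Lambda^2/\gamma^2\rceil$, and a distribution $\mu$ on it.

\subsection{Feature Production Using Noisy Moments}

\begin{definition}[Spreading Sequence]
Maps $Z_0,\dots,Z_{2L}$ from points to PSD $k\times k$ matrices form a \emph{spreading sequence} if the following hold at every sample point $x$. Write $Y_j=Z_{j+1}-Z_j$ and
\[
M_j(x)=\frac1\gamma\,\E_{x'}\big[\ip{Z_j(x)}{Z_j(x')}\,Z_j(x')\big].
\]
\begin{description}
\item[Bounded:] $\tr Z_0(x)\le1$, \ $0\preceq Y_j(x)\preceq I$, \ and $\tr Z_j(x)\le Q_j$.
\item[Sparse:] $\E Z_j\preceq Q_j\gamma I$.
\item[Absorbing:] $Y_j(x)\succeq M_j(x)(M_j(x)+\theta_jI)^{-1}-2\theta_jI$.
\end{description}
\end{definition}

The matrix $M_j(x)$ collects the matrices of the points that resemble $x$. Absorption says that $x$ inherits every direction that is noticeable in $M_j(x)$. Boundedness implies $Z_0\preceq Z_j\preceq(j+1)I$.

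For a tensor $R$ of order four and a matrix $X$, write $R[X]_{ab}=\sum_{c,d}R_{abcd}X_{cd}$.

\begin{algorithm}[ht]
\caption{\texttt{Features}$(S,\mu)$, with $\smat=\gamma/(Q\sqrt k)$}
\begin{algorithmic}
\STATE $\hat\Sigma\gets$ the symmetric part of $\Mean(xx^\top,\smat)$
\STATE $P\gets2I+\hat\Sigma/\gamma$, with any eigenvalue below $1$ raised to $1$
\STATE Define $Z_0(x)=P^{-1/2}xx^\top P^{-1/2}$
\FOR{$j=0$ to $2L-1$}
\STATE $R,R'\gets$ two independent calls to $\Mean(Z_j\otimes Z_j/Q_j^2,\smat)$; \ $\nu\gets\theta_j^3/6$
\STATE Define $\hat M(x)=(Q_j^2/\gamma)R[Z_j(x)]$ and $\hat M'(x)=(Q_j^2/\gamma)R'[Z_j(x)]$
\STATE Let $\Pi(x)$ project onto the right singular vectors of $\hat M(x)$ with singular value above $2\nu$; if there are more than $Q_j^3/\nu$ of them, let $\Pi(x)=0$
\STATE Define $Z_{j+1}(x)=Z_j(x)+BB^\top(BB^\top+\theta_j^4I)^{-1}$, where $B=\hat M'(x)\Pi(x)$
\ENDFOR
\end{algorithmic}
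\end{algorithm}

The $4L+1$ releases determine the maps $Z_j$ on the whole unit ball. We prove the next theorem in Appendix~\ref{app:spread}.

\begin{theorem}[Noisy Moments $\implies$ Spreading]\label{thm:spread}
The Bounded condition holds for every outcome of \texttt{Features} and every $x$ in the unit ball. W.o.p.\ the maps $Z_j$ form a spreading sequence and
\begin{equation}\label{eq:white}
I+\Sigma/\gamma\preceq P\preceq3I+\Sigma/\gamma,\qquad\text{where }\Sigma=\E[xx^\top].
\end{equation}
\end{theorem}

\subsection{Spreading $\implies$ Bounded Detectors}

Fix a spreading sequence and a set $\cA$ of examples with $\mu(\cA)\le K\gamma$. Define
\[
W=\frac1\gamma\E[\one_\cA Z_0],\qquad\lambda_j(x)=\ip W{Z_j(x)},\qquad p=K^{-12}.
\]
We call $\lambda_j(x)$ the \emph{load} of $x$. It measures how much $x$ resembles $\cA$. Since $\tr W\le K$, we have $0\le\lambda_0\le\dots\le\lambda_{2L}\le(2L+1)K$.

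The next lemma is the core of the argument. It replaces the load, which may be anywhere between $p$ and $K$ on the points of interest, with a linear function of the features that has a much smaller range.

\begin{lemma}[Bounded Detector]\label{lem:detect}
There is a function $c(x)=\sum_{j\le2L-2}\ip{C_j}{Z_j(x)}$, with $C_j\succeq0$ and $\sum_j\tr C_j\le K^{13}$, such that on the sample:
\begin{enumerate}
\item[(a)] $0\le c\le K^{14}$ and $\E c\le K^{13}Q\gamma$;
\item[(b)] $\mu(c>2)\le K^{13}\gamma/Q_0$;
\item[(c)] $c(x)\ge1/(4L^2r)$ whenever $\lambda_0(x)\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ range over $0,2,\dots,2L-2$, and put $a_j(x,x')=\ip{Z_0(x)}{Z_j(x')}\ge0$. Then $\lambda_j(x')=\E_x[\one_\cA(x)a_j(x,x')]/\gamma$. For $x\in\cA$, let $t_j(x)$ be the least $t\ge p$ for which
\[
\E_{x'}\big[a_j(x,x')\one\{\lambda_j(x')>t\}\big]\le\gamma/Q_0.
\]
It exists because the left side is a nonincreasing, right-continuous step function of $t$ that is eventually zero. Informally, $t_j(x)$ is the largest load to which $x$ contributes noticeably. We divide the contribution of $x$ by this number:
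\[
c_j(x')=\frac1\gamma\E_x\Big[\one_\cA(x)\frac{a_j(x,x')}{t_j(x)}\Big],\qquad c=\frac1L\sum_jc_j.
\]
Thus $C_j=\E[\one_\cA Z_0/t_j]/(L\gamma)$ for even $j$, and $C_j=0$ for odd $j$. The traces sum to at most $K/p=K^{13}$. Part (a) follows from $Z_j\preceq2LI\preceq KI$ and sparsity.

\emph{Part (b).} Split $c_j(x')$ according to whether $\lambda_j(x')\le t_j(x)$. The points $x$ satisfying this inequality contribute at most $1$ in total, by the formula for $\lambda_j(x')$. Call the remainder $e_j(x')$. The definition of $t_j$ gives
\[
\E e_j\le\frac{\mu(\cA)}{p\gamma}\cdot\frac\gamma{Q_0}\le\frac{K^{13}\gamma}{Q_0}.
\]
Since $c\le1+\frac1L\sum_je_j$, Markov's inequality proves (b).

\emph{Part (c).} Fix a sample point $x_0$ with $\lambda_0(x_0)\ge p$. Fix $j$, and set $t=2L\lambda_{j+2}(x_0)\ge p$. We claim that
\begin{equation}\label{eq:half}
\E_x\big[\one_\cA(x)\one\{t_j(x)>t\}\,a_j(x,x_0)\big]\le\gamma\lambda_j(x_0)/2.
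\end{equation}
Suppose not, and let $\cT=\{x':\lambda_j(x')>t\}$. We show that two rounds of spreading give $x_0$ too much of the load of $\cT$.

Every $x\in\cA$ with $t_j(x)>t$ has $\E_{x'}[\one_\cT(x')a_j(x,x')]>\gamma/Q_0$. Also, $Z_j\succeq Z_0$ gives $\ip{M_j(x_0)}{Z_j(x')}\ge\E_x[a_j(x,x_0)a_j(x,x')]/\gamma$. Since \eqref{eq:half} fails and $\lambda_j(x_0)\ge p$,
\[
\E_{x'}\big[\one_\cT(x')\ip{M_j(x_0)}{Z_j(x')}\big]\ge\frac{p\gamma}{2Q_0}.
\]
Write $q=Q_j$, so that $q\ge Q_0\ge8K/p$. Boundedness and sparsity give $\tr M_j(x_0)\le q^3$. Absorption then gives $Y_j(x_0)\succeq M_j(x_0)/(2q^3)-2q^{-8}I$. Moreover, $\mu(\cT)\le\E\lambda_j/p\le Kq\gamma/p$. Using $Z_{j+1}(x_0)\succeq Y_j(x_0)$ and $Z_{j+1}(x')\succeq Z_j(x')$, we get
\[
\E_{x'}\big[\one_\cT(x')\ip{Z_{j+1}(x_0)}{Z_{j+1}(x')}\big]
\ge\frac{p\gamma}{4q^4}-2q^{-8}\cdot q\cdot\frac{Kq\gamma}p
\ge\frac\gamma{q^5}\ge\theta_{j+1}\gamma.
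\]
Normalize the summands on the left to a distribution on $\cT$, and let $X$ be the average of $Z_j$ under it. Then
\[
M_{j+1}(x_0)\succeq\theta_{j+1}X,\qquad0\preceq X\preceq(j+1)I,\qquad\ip WX>t.
\]
By absorption and the monotonicity of $A\mapsto A(A+\theta_{j+1}I)^{-1}$,
\[
Y_{j+1}(x_0)\succeq X(X+I)^{-1}-2\theta_{j+1}I\succeq\frac X{2L}-2\theta_{j+1}I.
\]
Hence $\lambda_{j+2}(x_0)>p+t/(2L)-2\theta_{j+1}K\ge t/(2L)=\lambda_{j+2}(x_0)$. This contradiction proves \eqref{eq:half}.

By \eqref{eq:half}, at least half of $\lambda_j(x_0)$ comes from points with $t_j(x)\le t$. So
\[
c_j(x_0)\ge\frac{\lambda_j(x_0)}{2t}=\frac{\lambda_j(x_0)}{4L\lambda_{j+2}(x_0)}.
\]
The $L$ ratios $\lambda_{j+2}(x_0)/\lambda_j(x_0)$ have product at most $(2L+1)K/p\le K^{14}$. One of them is at most $r$, which proves (c).
\end{proof}

\section{Application: Halfspaces with a Margin under Nasty Noise}

\subsection{The Stalled Setting}

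Assume from now on that $U\gamma\le1$. We call a weighted sample \emph{stalled} if $\|\E[yx]\|\le\gamma$ and there are a vector $u$ and a set $O$ of examples with
\[
\|u\|\le1,\qquad\mu(O)\le K\gamma,\qquad y(u\cdot x)\ge\gamma\ \text{ outside }O.
\]
The learner knows neither $u$ nor $O$. The function below is used only in the analysis.

\begin{lemma}[Damped Target]\label{lem:damp}
Suppose the sample is stalled and the conclusions of Theorem~\ref{thm:spread} hold. There is a detector $c$ as in Lemma~\ref{lem:detect} such that $f(x)=(u\cdot x)(1-c(x)/2)^m$ satisfies, for all weights $\omega\in[0,1]^n$,
\[
\E[\omega yf]\ge\frac\gamma2\Big(\E\omega-\frac1{100}\Big)-\frac{4\gamma}K.
\]
\end{lemma}

\begin{proof}
Write $\ell(x)=u\cdot x\in[-1,1]$. Stalling gives $\E\ell^2\le\E|\ell|\le\E[y\ell]+2\mu(O)\le3K\gamma$. Put $w=P^{1/2}u$. Then $w^\top Z_0(x)w=\ell(x)^2$, and $\|w\|^2\le3+3K\le6K$ by \eqref{eq:white}.

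Apply Lemma~\ref{lem:detect} to $\cA=\{x\in O:|\ell(x)|>K^{-2}\}$. Let $\cA_0=\{x\in\cA:\lambda_0(x)<p\}$ be the part that the detector may miss. If $\mu(\cA_0)>0$, put $F=\E[Z_0\mid\cA_0]$. Then $W\succeq\mu(\cA_0)F/\gamma$ and $\|F\|_F\ge w^\top Fw/\|w\|^2\ge1/(6K^5)$. Therefore
\[
K^{-12}=p>\ip WF\ge\frac{\mu(\cA_0)}{36K^{10}\gamma},\qquad\text{so}\qquad\mu(\cA_0)\le\frac\gamma K.
\]

Split $O$ into four parts. Each contributes at most $\gamma/K$ to $\E|f|$.
\begin{itemize}
\item Points with $c>2$ have mass at most $K^{13}\gamma/Q_0$, and $|f|\le K^{14m}$ there.
\item Points outside $\cA$ with $c\le2$ have mass at most $K\gamma$, and $|f|\le K^{-2}$ there.
\item Points of $\cA_0$ with $c\le2$ have mass at most $\gamma/K$, and $|f|\le1$ there.
\item Points of $\cA\setminus\cA_0$ with $c\le2$ have mass at most $K\gamma$, and $|f|\le e^{-m/(8L^2r)}\le K^{-2}$ there.
\end{itemize}

Outside $O$ we have $yf\ge0$, because $m$ is even. If in addition $c\le1/m$, then $yf\ge\gamma/2$ by Bernoulli's inequality. The examples that lie in $O$ or have $c>1/m$ have mass at most $K\gamma+mK^{13}Q\gamma\le U\gamma/100\le1/100$. Adding the contributions proves the lemma.
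\end{proof}

\subsection{Backup Learner: A Noisy Perceptron on Sketched Features}

The damped target is linear in a tensor power of the features. We sketch that power one factor at a time and run a noisy Perceptron on the result. Set
\[
\xi=\frac\gamma{1000U},\qquad k'=\lceil\Lambda^2/\xi^2\rceil,\qquad T_3=\lfloor1200U^2/\gamma^2\rfloor+1,\qquad\sper=\frac1{\Lambda\sqrt{T_3}}.
\]

\begin{algorithm}[ht]
\caption{\texttt{Backup}$(S,\mu)$}
\begin{algorithmic}
\STATE Run \texttt{Features}$(S,\mu)$ and define $\psi(x)=(1,Z_0(x),\dots,Z_{2L-2}(x))/Q$
\STATE Draw fresh sketches $J_1,\dots,J_m$ into $\R^{k'}$
\STATE Define $\Phi_0(x)=x$, \ $\Phi_s(x)=J_s(\Phi_{s-1}(x)\otimes\psi(x))$ for $s\le m$, \ and $\Phi=\Phi_m$
\STATE $v\gets0$
\FOR{$t=1$ to $T_3$}
\STATE Define $\omega(x,y)=\one\{y\,v\cdot\Phi(x)\le0\}$
\STATE \textbf{if} $\Mean(\omega,\sper)\le1/5$ \textbf{then} exit the loop
\STATE $v\gets v+\Mean(\omega y\Phi,\sper)$
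\ENDFOR
\RETURN $h(x)=\sgn(v\cdot\Phi(x))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Backup Learner]\label{thm:backup}
On a stalled sample, \texttt{Backup} w.o.p.\ returns $h$ with $\mu(h(x)\ne y)\le1/4$.
\end{theorem}

\begin{proof}
Condition on the conclusions of Theorem~\ref{thm:spread}, and take $c$ and $f$ from Lemma~\ref{lem:damp}. Let $a=(1,-C_0/2,\dots,-C_{2L-2}/2)/Q$. Both $a$ and $\psi(x)$ have norm at most one, and $\ip a{\psi(x)}=(1-c(x)/2)/Q^2$.

Put $u_0=u$ and $u_s=J_s(u_{s-1}\otimes a)$. The inputs of $J_s$ are independent of $J_s$. So by Lemma~\ref{lem:jl}, w.o.p.\ for all $s$ and all sample points,
\[
\big|4\ip{u_s}{\Phi_s(x)}-\ip{u_{s-1}}{\Phi_{s-1}(x)}\ip a{\psi(x)}\big|\le\xi.
\]
By induction, $4^m\ip{u_m}{\Phi(x)}$ is within $4^m\xi$ of $(u\cdot x)\ip a{\psi(x)}^m$. Multiplying by $Q^{2m}$ gives
\begin{equation}\label{eq:sketch}
|U\ip{u_m}{\Phi(x)}-f(x)|\le\gamma/1000.
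\end{equation}

Let $g_t=\E[\omega y\Phi]$ be the noiseless update in iteration $t$, and let $\bar v_t=g_1+\dots+g_t$. After $t$ updates, $v-\bar v_t$ is a sum of $t$ Gaussian vectors independent of $\Phi$. So w.o.p.\ its inner product with every $\Phi(x_i)$ has magnitude at most $\Lambda\sper\sqrt{T_3}=1$, for all $t$. Likewise, every test has noise of magnitude at most $\Lambda\sper\le1/20$. An early exit therefore gives error at most $\E\omega\le1/4$.

Suppose there is no early exit. In iteration $t$ we have $v\cdot g_t\le0$ by the choice of $\omega$, so $\bar v_{t-1}\cdot g_t\le1$. Since $\|g_t\|\le1$, it follows that $\|\bar v_{T_3}\|^2\le3T_3$.

On the other hand, $\E\omega\ge3/20$ in every iteration. Lemma~\ref{lem:damp} and \eqref{eq:sketch} give
\[
U\ip{u_m}{g_t}\ge(0.07-0.004-0.001)\gamma\ge\gamma/20.
\]
Thus $T_3\gamma/(20U)\le\sqrt{3T_3}$, which contradicts $T_3>1200U^2/\gamma^2$.
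\end{proof}

\subsection{Strong Halfspace Learner}

The final learner, \texttt{HS-Nasty}, sets $\gamma=\tau/8$ and $\kappa=\alpha/8$. It draws a sketch $J$ from $\R^d$ into $\R^k$, with $k=\lceil\Lambda^2/\gamma^2\rceil$. It then runs \texttt{Boost} on the sketched sample and outputs $x\mapsto\sgn H(J(x))$.

\begin{theorem}[Private Learning of Halfspaces under Nasty Noise]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\alpha,\beta,\delta\in(0,1/2)$ and $\epsilon,\tau\in(0,1]$. Let $K\ge1000$, and suppose that the quantity $U=\exp(\exp(O(\sqrt{\ln K})))$ in \eqref{eq:U} is at most $1/\tau$. If
\begin{equation}\label{eq:n}
n\ge\frac{CU^2}{\alpha\tau^2}\bigg(\underbrace{\frac{\sqrt{\ln(1/\alpha)\ln(1/\delta)\ln(n/\beta)}}\epsilon}_{\text{privacy}}+\underbrace{\ln(1/\alpha)\ln^2(n/\beta)}_{\text{generalization}}\bigg),
\end{equation}
then \texttt{HS-Nasty} is $(\epsilon,\delta)$-DP, runs in time $\mathrm{poly}(n,d)$, and is an $(\alpha,\beta)$-learner for $\tau$-margin distributions at nasty noise rate $\eta=K\alpha\tau/64$.

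If \texttt{Boost} halts instead of calling \texttt{Backup}, the same holds for every $\tau$ with $U=1$ and $\eta=\alpha\tau/256$, and the output is a halfspace.
\end{theorem}

\begin{proof}
We check each guarantee in turn.
\begin{description}
\item[Privacy.] Fix the sketches, which do not depend on the data. By the first part of Theorem~\ref{thm:spread}, every function passed to $\Mean$ takes values in a unit ball on every input. Each such function, like $H$, is determined by earlier releases. Lemmas~\ref{lem:comp} and~\ref{lem:sens} therefore give $\rho$-zCDP with
\[
\rho=\frac2{(\kappa n)^2}\bigg(\frac{2(T_1+T_2)}{\slin^2}+\frac{T_2(4L+1)}{\smat^2}+\frac{2T_2T_3}{\sper^2}\bigg)
=O\bigg(\frac{U^4\Lambda^2\ln(1/\kappa)}{\kappa^2\gamma^4n^2}\bigg).
\]
By \eqref{eq:n}, $\rho\le\epsilon^2/(16\ln(1/\delta))$. This implies $(\epsilon,\delta)$-DP.

\item[Training Error.] Let $O$ be the set of corrupted indices and put $u=J(u^*)$. By Lemma~\ref{lem:jl}, w.o.p.\ every uncorrupted example has $y(u\cdot J(x))\ge(\tau-\gamma)/4\ge\gamma$. Every $\kappa$-smooth distribution has $\mu(O)\le\eta/\kappa=K\gamma$.

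So by Theorem~\ref{thm:boost}, \texttt{Backup} is called only on stalled samples, where Theorem~\ref{thm:backup} applies. We have used at most $n+2$ events that hold w.o.p., and together they fail with probability at most $\beta/2$. When they all hold, the output makes fewer than $\kappa n$ mistakes on the corrupted sample. It then makes at most $(\kappa+\eta)n\le\alpha n/4$ mistakes on the clean one.

\item[Generalization.] Fix the adversary's coins, all sketches, and all Gaussian noise except that used inside \texttt{Features}. For the analysis, pad the execution to exactly $T_2$ calls of \texttt{Features}, using uniform weights in the extra calls. The resulting $N=T_2(4L+1)$ releases have the form required by Theorem~\ref{thm:gen}, with $\eta_0=K\gamma$ and $\sigma=\smat$.

These releases determine the feature maps $\Phi^{(1)},\dots,\Phi^{(T_2)}$ of the calls. The output belongs to the class of functions
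\[
x\mapsto\sgn\Big(v_0\cdot J(x)+\sum_{b=1}^{T_2}a_b\sgn\big(v_b\cdot\Phi^{(b)}(J(x))\big)\Big),
\]
where $v_0\in\R^k$, $v_b\in\R^{k'}$, and $a_b\in\R$ are free. Applying Sauer's lemma to each inner sign and then to the outer one, we may take $V=k+T_2(k'+1)$.

Each of $9N\eta_0^2/\sigma^2=9NK^2Q^2k$, \ $\lceil\eta_0^{-2}\rceil N$, \ and $V$ is $O(U^2\Lambda^2\ln(1/\alpha)/\tau^2)$. So \eqref{eq:n} lets us apply Theorem~\ref{thm:gen} with failure probability $\beta/2$. Combined with the training bound, this gives error at most $\alpha$ with probability at least $1-\beta$.

\item[Efficiency.] The numbers $k,k',m,L,T_1,T_2,T_3$ are all at most $n$. The released tensors have $k^4$ entries, and each $J_s$ acts on vectors of dimension $O(k'Lk^2)$. Training and evaluation both take time $\mathrm{poly}(n,d)$.
\end{description}

For the last statement, $\eta=\alpha\tau/256$ gives $\mu(O)\le\gamma/4$. In every round,
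\[
\|\E[yx]\|\ge\E[y(u\cdot x)]\ge\gamma(1-\gamma/4)-\gamma/4\ge\gamma/2,
\]
where $x$ denotes a sketched point. By Theorem~\ref{thm:boost}, w.o.p.\ the booster never halts early. The analysis above now applies with only the first term of $\rho$, with $N=0$, and with $V=k$. Finally, $H$ is linear and $J(x)$ is a positive multiple of $Gx$, so the output is a halfspace.
\end{proof}

To obtain Theorem~\ref{thm:informal}, take $K=64\exp(c(\ln\ln(1/\tau))^2)$. If $c$ is a small enough constant and $\tau$ is small, then $K\ge1000$, and \eqref{eq:U} gives $U^2\le e^{\sqrt{\ln(1/\tau)}}\le1/\tau$.

\appendix

\section{Glossary of Symbols}

\begin{description}
\item[$\alpha,\beta$] Target error and failure probability
\item[$\epsilon,\delta,\rho$] Privacy parameters
\item[$\tau,\gamma$] Margin before and after the first sketch
\item[$\eta,K$] Noise rate and gain, related by $\eta=K\alpha\tau/64$
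\item[$\kappa,\mu$] Smoothness parameter and current distribution on the sample
\item[$k,k'$] Dimensions of the sketched examples and the sketched features
\item[$Z_j,Q_j,\theta_j$] Features after $j$ rounds of spreading, their size bound, and the absorption threshold
\item[$L,r$] Half the number of spreading rounds, and the load ratio obtained by pigeonhole
\item[$\lambda_j,c$] Load and detector
\item[$m,U$] Degree of the damping factor and loss in margin
\item[$T_1,T_2,T_3$] Bounds on linear rounds, backup rounds, and Perceptron iterations
\end{description}

\section{Round Bound for Boosting with a Backup}\label{app:boost}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
For a $\kappa$-smooth distribution $\mu$, define
\[
F_H(\mu)=-\sum_i\mu(i)y_iH(x_i)-\sum_i\mu(i)\ln(n\mu(i)),\qquad\Psi(H)=F_H(\mu_H).
\]
Expanding the entropy term gives
\[
F_H(\mu)=\Psi(H)+\nabla F_H(\mu_H)\cdot(\mu-\mu_H)-\mathrm{KL}(\mu\|\mu_H).
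\]
The gradient takes one common value on the uncapped coordinates. It is at least that value on the capped coordinates, where $\mu(i)\le\mu_H(i)$. So the middle term is at most zero, and
\[
F_H(\mu)\le\Psi(H)-\mathrm{KL}(\mu\|\mu_H).
\]
In particular, $\Psi(H)$ is the maximum of $F_H$ over smooth distributions.

Suppose $|h|\le z$ on the sample. Pinsker's inequality gives $z\|\mu-\mu_H\|_1\le\mathrm{KL}(\mu\|\mu_H)+z^2/2$. Taking $\mu=\mu_{H+h}$ yields
\begin{equation}\label{eq:pot}
\Psi(H+h)\le\Psi(H)-\E_{\mu_H}[yh]+z^2/2.
\end{equation}

Write $g=\E[yx]$. W.o.p., in every round $|b-\|g\||\le\gamma/16$, and in every linear round $|(\hat g-g)\cdot e|\le\gamma\|e\|/16$ for all $e\in\{g,x_1,\dots,x_n\}$. A backup round then has $\|g\|<5\gamma/16$, which proves the first claim.

In a linear round $\gamma/16\le b/4$, so $3b/4\le\|g\|\le5b/4$. It follows that $|\hat g\cdot x_i|\le3b/2$ and $\hat g\cdot g\ge3b^2/8$. The function added to $H$ is thus bounded by $\gamma/16$ and has correlation at least $\gamma b/64\ge\gamma^2/256$ with the labels. By \eqref{eq:pot}, $\Psi$ falls by at least $\gamma^2/512$.

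In a successful backup round, the added function is bounded by $1/2$ and has correlation at least $1/4$. So $\Psi$ falls by at least $1/8$.

Since $\Psi(0)=0$, the final $H$ has $\Psi(H)<-\ln(1/\kappa)$. If at least $\kappa n$ examples had $yH(x)\le0$, the uniform distribution on them would be smooth and would give $\Psi(H)\ge-\ln(1/\kappa)$. This proves the second claim.
\end{proof}

\section{Noisy Moments Produce a Spreading Sequence}\label{app:spread}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
We verify the conditions one at a time.

\emph{Boundedness.} We always have $P\succeq I$, so $\tr Z_0(x)\le1$. Each $Y_j(x)$ lies between $0$ and $I$ and has rank at most $Q_j^3/\nu=6Q_j^{27}$. By induction, $\tr Z_{j+1}(x)\le Q_j+6Q_j^{27}\le Q_{j+1}$.

\emph{Whitening.} We use Lemma~\ref{lem:op} a total of $O(Ln)$ times in this proof. Since $k\ge\Lambda^2$, all these bounds hold together w.o.p. The first gives $\|\hat\Sigma-\Sigma\|\le3\sqrt k\,\smat\le\gamma$. So no eigenvalue is raised, \eqref{eq:white} holds, and $\E Z_0=P^{-1/2}\Sigma P^{-1/2}\preceq\gamma I$.

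Now assume that $Z_j$ is sparse. We prove absorption for $Y_j$ and sparsity for $Z_{j+1}$. Drop the index $j$ and write $q=Q_j$. For every $x$ we have $\E_{x'}\ip{Z(x)}{Z(x')}\le q^2\gamma$. Hence
\begin{equation}\label{eq:M}
\tr M(x)\le q^3,\qquad\E M\preceq q^3\gamma I.
\end{equation}
Write $\hat M=M+\Xi$ and $\hat M'=M+\Xi'$. Here $\Xi(x)=sG[Z(x)]$ and $\Xi'(x)=sG'[Z(x)]$, where $G,G'$ are independent standard Gaussian tensors and $s=q^2\smat/\gamma$. Since $Q\ge q^{40}$, we have $s\sqrt k\le q^{-38}$. For fixed $x$, each noise matrix has i.i.d.\ entries with standard deviation at most $sq$. So at every sample point,
\[
\|\Xi(x)\|,\ \|\Xi'(x)\|\le3q^{-37}\le\nu.
\]

\emph{Absorption.} Fix a sample point. By Weyl's inequality and \eqref{eq:M}, at most $q^3/\nu$ singular values of $\hat M$ exceed $2\nu$. Thus $\Pi$ is not reset to zero, and $\|\hat M(I-\Pi)\|\le2\nu$. It follows that
\[
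\|B-M\|\le\|\Xi'\Pi\|+\|M(I-\Pi)\|\le4\nu.
\]
As $M$ is symmetric, $\|Mv\|\le\|B^\top v\|+4\nu\|v\|$ for every $v$. Squaring gives
\[
M^2\preceq(1+\theta)BB^\top+16(1+1/\theta)\nu^2I\preceq(1+\theta)BB^\top+\theta^5I.
\]
So $M^2+\theta^4I\preceq(1+\theta)(BB^\top+\theta^4I)$. Inverting,
\[
I-Y=\theta^4(BB^\top+\theta^4I)^{-1}\preceq(1+\theta)\theta^4(M^2+\theta^4I)^{-1}\preceq\theta^4(M^2+\theta^4I)^{-1}+\theta I.
\]
For a scalar $t\ge\theta^3$ we have $\theta^4/(t^2+\theta^4)\le\theta/(t+\theta)$. For $0\le t\le\theta^3$ we have $\theta/(t+\theta)\ge1-\theta$. Applying these to the eigenvalues of $M$ gives $I-Y\preceq\theta(M+\theta I)^{-1}+2\theta I$, which is absorption.

\emph{Sparsity.} We have $Y\preceq\theta^{-4}BB^\top$ and $BB^\top\preceq2M^2+2\Xi'\Pi\Xi'^\top$. By \eqref{eq:M}, $\E[M^2]\preceq q^6\gamma I$.

It remains to bound the noise term. This is the reason for the second release: $G'$ is independent of $\Pi$. Define a linear map $\mathcal L:\R^{k\times k\times k}\to L^2(\mu;\R^k)$ by
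\[
(\mathcal Lg)(x)=\Pi(x)\big(\ip{g_b}{Z(x)}\big)_{b\le k},
\]
where $g_1,\dots,g_k$ are the matrix slices of $g$. View $G'$ as a $k^3\times k$ matrix whose $a$th column is $(G'_{abcd})_{b,c,d}$. For every $v\in\R^k$,
\[
v^\top\E[\Xi'\Pi\Xi'^\top]v=\E\|\Pi\Xi'^\top v\|^2=s^2\|\mathcal LG'v\|^2.
\]
We need two norms of $\mathcal L$. First, $\|\mathcal L\|_F^2=\E[\tr\Pi\cdot\|Z\|_F^2]\le6q^{29}$. Second, Cauchy--Schwarz gives
\[
\ip{g_b}Z^2=\ip{Z^{1/2}g_b}{Z^{1/2}}^2\le\tr(g_b^\top Zg_b)\tr Z.
\]
Taking expectations and using the sparsity of $Z$, we get $\|\mathcal L\|^2\le q^2\gamma$. Since $k\gamma\ge1$, Lemma~\ref{lem:op} gives
\[
s\|\mathcal LG'\|\le s\big(3q^{15}+2q\sqrt{k\gamma}\big)\le s\sqrt{k\gamma}\,q^{16}\le\sqrt\gamma.
\]
Hence $\E Y\preceq q^{32}(2q^6+2)\gamma I$, and $\E Z_{j+1}\preceq(q+4q^{38})\gamma I\preceq Q_{j+1}\gamma I$. This completes the induction.
\end{proof}

\end{document}
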